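\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\ee}{\mathrm e}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{On the attainable condition numbers of quadratic eigenvalue problems with a prescribed determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which lists of numbers can be the eigenvalue condition numbers of a matrix polynomial with a nonsingular leading coefficient and a prescribed determinant. Condition numbers are absolute, and the perturbation weights are fixed. For quadratic matrix polynomials with simple eigenvalues, we answer this question up to constants that depend neither on the size nor on the spectrum. The only restrictions are a polygon inequality and a lower bound for the largest weight of a perfect matching of the eigenvalues. We also show that every quadratic with semisimple eigenvalues can be replaced by a diagonal one with the same determinant, so that no condition number grows by a factor larger than $2\ee$. No factor smaller than $2$ works for all sizes. For each degree $m\ge3$ and size $n\ge2$, no such factor exists. In these degrees, we describe the attainable lists for simple eigenvalues up to constants that depend on the spectrum.
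\end{abstract}

\section{Introduction}

The sensitivity of the zeros of a scalar polynomial is determined by their position and by the leading coefficient. In contrast, the simple eigenvalues of a matrix can be moved at will without changing their condition numbers. Matrix polynomials lie between these two cases, so one would like to know how much freedom their condition numbers have once the characteristic polynomial is given.

For matrices, the basic relations among eigenvalue condition numbers go back to Wilkinson \cite{Wil} and Smith \cite{Smith}. A complete description follows from a 1964 theorem of Fiedler \cite{Fie}, applied to the Gram matrix of the eigenvectors: the attainable lists are those with $\nu_i\ge1$ and $2\max_i(\nu_i-1)\le\sum_i(\nu_i-1)$. For matrix polynomials, Tisseur \cite{Tis} introduced the condition number used here. Papathanasiou and Psarrakos \cite{PP} related it to pseudospectral growth and expressed it as a quotient whose denominator depends only on the determinant; see (\ref{eq:PP}) below. Their formula prompts our question: \emph{when the determinant is prescribed, which lists of condition numbers occur?} Other work compares different definitions \cite{ABD}, treats random coefficients \cite{AB}, or improves conditioning by balancing and scaling \cite{Bet,LVD}. It is also known that a quadratic with semisimple eigenvalues is isospectral to a diagonal one \cite{CDB,GFP,LZ}. We know of no earlier analogue of Fiedler's description in degree $m\ge2$, and of no bound for the loss of conditioning caused by the best such decoupling.

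The next section contains the definitions and three lemmas. In Section \ref{sec:match}, we prove a determinantal inequality which implies that a semisimple quadratic can be decoupled, keeping its determinant, with every condition number growing by a factor of at most $2\ee$. For the direct sum of two copies of the quadratic, we find the best factor, which is $2$. In Section \ref{sec:inv}, we add a converse construction and solve the inverse problem for quadratics with simple eigenvalues, up to absolute constants. Section \ref{sec:lim} shows that the decoupling theorem fails in every degree $m\ge3$. It also fails for quadratics if the leading coefficient must be kept, or if the weights vary with the coefficients. In Section \ref{sec:high}, we solve the inverse problem for simple eigenvalues in every degree $m\ge2$, up to constants that depend on the spectrum.

\section{Preliminaries}

Let $P(\la)=A_m\la^m+\cdots+A_1\la+A_0$ be a complex $n\times n$ matrix polynomial with $\alpha=\det A_m\ne0$. We set $N=nm$ and write
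\begin{equation}\label{eq:p}
 \det P(\la)=p(\la)=\alpha\prod_{i=1}^N(\la-\la_i).
\end{equation}
We denote by $\|\cdot\|$ the euclidean and spectral norms, by $e_1,\dots,e_n$ the standard basis of $\C^n$, and by $\ee$ Euler's number.

\subsection{Residues and condition numbers}

We call $P(\la)$ \emph{semisimple} if all its Jordan chains have length one. In this case, $P(\la)^{-1}$ has a simple pole at each eigenvalue $\mu$, and the rank of the residue is the multiplicity of $\mu$ \cite{GLR}. Let $\ka(P,\mu)$ be the norm of this residue, and let $\ka(P)$ be the vector with entries $\ka_i=\ka(P,\la_i)$.

Fix nonnegative weights $w_0,\dots,w_m$ with $w_0>0$, and set $w(\la)=\sum_jw_j\la^j$. For perturbations of $A_j$ of norm at most $\eps w_j$, the absolute condition number of $\mu$ is
\[
 k(P,\mu)=w(|\mu|)\,\ka(P,\mu);
\]
see \cite{PP,Tis} (for multiple $\mu$, it is denoted by $\hat k(P,\mu)$ in \cite{PP}). Since the weights are fixed, it suffices to study $\ka(P)$. For a simple eigenvalue, Theorem 8 of \cite{PP} reads
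\begin{equation}\label{eq:PP}
 \ka_i=\frac{\|\adj P(\la_i)\|}{|\alpha|\prod_{j\ne i}|\la_j-\la_i|}.
\end{equation}

Splitting each residue by its singular value decomposition, we obtain rank one matrices $R_1,\dots,R_N$ such that
\begin{equation}\label{eq:res}
 P(\la)^{-1}=\sum_{i=1}^N\frac{R_i}{\la-\la_i},\qquad \|R_i\|\le\ka_i,
\end{equation}
where $\|R_i\|=\ka_i$ if $\la_i$ is simple. Expansion at infinity gives
\begin{equation}\label{eq:mom}
 \sum_i\la_i^jR_i=0\quad(0\le j\le m-2),\qquad \sum_i\la_i^{m-1}R_i=A_m^{-1}.
\end{equation}
The following converse belongs to the theory of standard triples \cite{GLR}. We include its proof.

\begin{lemma}\label{lem:real}
Let $\la_1,\dots,\la_{2n}$ be distinct, and let $R_1,\dots,R_{2n}\in\C^{n\times n}$ have rank one and sum zero. If $F=\sum_i\la_iR_i$ is nonsingular, then $\sum_iR_i/(\la-\la_i)$ is the inverse of a quadratic matrix polynomial with leading coefficient $F^{-1}$ and simple eigenvalues $\la_1,\dots,\la_{2n}$.
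\end{lemma}

\begin{proof}
Write $R_i=x_iy_i^*$. Let $X$ have columns $x_i$, let $Y$ have rows $y_i^*$, and let $J=\diag\{\la_i\}$. Then
\[
 \begin{bmatrix}X\\XJ\end{bmatrix}\begin{bmatrix}JY&Y\end{bmatrix}
 =\begin{bmatrix}F&0\\ *&F\end{bmatrix},
\]
so the first factor is nonsingular. Hence $XJ^2+B_1XJ+B_0X=0$ for some $B_0,B_1$, and
\[
 (I\la^2+B_1\la+B_0)X(I\la-J)^{-1}Y=X(I\la+J)Y+B_1XY=F .
\]
Thus $F^{-1}(I\la^2+B_1\la+B_0)$ has the required inverse. The $2n$ poles of this inverse account for all its eigenvalues.
\end{proof}

\subsection{Decouplings and their cost}

A \emph{decoupling} of a semisimple $P(\la)$ is a diagonal $n\times n$ matrix polynomial $D(\la)$ with $\det D(\la)=\det P(\la)$, whose diagonal entries each have degree $m$ and simple zeros. It has the same Jordan structure as $P(\la)$. Decouplings exist because no multiplicity exceeds $n$. We define the \emph{decoupling cost}
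\[
 \gamma(P)=\inf_D\,\max_i\frac{k(D,\la_i)}{k(P,\la_i)} .
\]

For an $m$-element set $S\subseteq\{1,\dots,N\}$ and a positive vector $\nu=(\nu_1,\dots,\nu_N)$, let
\[
 p_S(\la)=\prod_{i\in S}(\la-\la_i),\qquad
 \omega_S(\nu)=\min_{i\in S}\nu_i\,|p_S'(\la_i)|,\qquad
 W(\nu)=\max\prod_{a=1}^n\omega_{S_a}(\nu).
\]
The maximum is taken over the partitions of $\{1,\dots,N\}$ into $m$-element sets $S_1,\dots,S_n$. For $m=2$, these partitions are the perfect matchings $\mathcal M$, and
\begin{equation}\label{eq:W}
 W(\nu)=\max_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}\min\{\nu_i,\nu_j\}\,|\la_i-\la_j| .
\end{equation}

\begin{lemma}\label{lem:cost}
If $P(\la)$ is semisimple, then $\gamma(P)=\big(|\alpha|\,W(\ka(P))\big)^{-1/n}$, and the infimum is attained.
\end{lemma}

\begin{proof}
A decoupling has the form $D=\diag\{c_ap_{S_a}\}$, where $\prod_ac_a=\alpha$ and all $\omega_{S_a}(\ka(P))$ are positive. The residue of $D^{-1}$ at $\mu$ is diagonal, and its nonzero entries are $1/(c_ap_{S_a}'(\mu))$ for those $a$ with $p_{S_a}(\mu)=0$. Therefore, $\ka(D,\la_i)\le C\ka_i$ for all $i$ if and only if $C|c_a|\,\omega_{S_a}(\ka(P))\ge1$ for all $a$. Such scalars $c_a$ exist if and only if $C^n|\alpha|\prod_a\omega_{S_a}(\ka(P))\ge1$.
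\end{proof}

\subsection{A bound for Laplace expansions}

We use the following theorem of Gurvits \cite[Corollary 2.5]{Gur}. Let $q(t_1,\dots,t_N)$ be a homogeneous polynomial of degree $N$ with nonnegative coefficients, which does not vanish when all $t_i$ have positive real parts. Then its coefficient of $t_1\cdots t_N$ is at least
\[
 \frac{N!}{N^N}\,\inf_{t_1,\dots,t_N>0}\frac{q(t)}{t_1\cdots t_N}.
\]
This theorem has been applied to determinant maximization in a similar way in \cite{NS}.

\begin{lemma}\label{lem:lap}
Let the rows of a nonsingular $2n\times2n$ matrix $M$ be grouped into $2\times2n$ matrices $M_1,\dots,M_n$. Let $M_a[S]$ be formed by the columns of $M_a$ with indices in $S$, and set $q_a(t)=\sum_{i<j}|\det M_a[\{i,j\}]|^2\,t_it_j$. Then
\begin{equation}\label{eq:fis}
 |\det M|^2\,t_1\cdots t_{2n}\le\prod_{a=1}^nq_a(t)\qquad(t_1,\dots,t_{2n}>0),
\end{equation}
and
\begin{equation}\label{eq:lap}
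 |\det M|^2\le\ee^{2n}\sum_{(S_1,\dots,S_n)}\ \prod_{a=1}^n|\det M_a[S_a]|^2,
\end{equation}
where the sum runs over the ordered partitions of $\{1,\dots,2n\}$ into pairs.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $q_a(t)=\det(M_a\diag\{t_i\}M_a^*)$. So (\ref{eq:fis}) is Fischer's inequality for the positive definite matrix $M\diag\{t_i\}M^*$. Each $M_a$ has rank $2$. Hence, if all $t_i$ have positive real parts, then $M_a\diag\{t_i\}M_a^*$ has a positive definite hermitian part, and $q_a(t)\ne0$. Gurvits' theorem thus applies to $q=\prod_aq_a$, whose coefficient of $t_1\cdots t_{2n}$ is the sum in (\ref{eq:lap}). It remains to use (\ref{eq:fis}) and $N!/N^N\ge\ee^{-N}$.
\end{proof}

\section{A matching inequality and the cost of decoupling}\label{sec:match}

By (\ref{eq:mom}) and Lemma \ref{lem:cost}, to bound the decoupling cost of a quadratic we must bound $|\det\sum_i\la_iR_i|$ by the weight of a single matching. The difficulty is that each pair in (\ref{eq:W}) contributes only the smaller of its two norms.

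\begin{theorem}\label{thm:match}
Let $R_1,\dots,R_{2n}\in\C^{n\times n}$ have rank one and sum zero, and let $\la_1,\dots,\la_{2n}\in\C$. Set $F=\sum_i\la_iR_i$, $\rho_i=\|R_i\|$ and $\omega_{ij}=\min\{\rho_i,\rho_j\}\,|\la_i-\la_j|$. Then
\begin{equation}\label{eq:m1}
 |\det F|\le(2\ee)^n\,W(\rho),
\end{equation}
and, with the maximum taken over all permutations $\pi$,
\begin{equation}\label{eq:m2}
 |\det F|^2\le4^n\max_\pi\prod_{i=1}^{2n}\omega_{i\,\pi(i)} .
\end{equation}
If $n=2$, then $|\det F|\le2\,W(\rho)$.
\end{theorem}

\begin{proof}
We may assume that $F$ is nonsingular and $\rho_1\ge\cdots\ge\rho_{2n}$. Write $R_i=\rho_ix_iy_i^*$ with unit vectors $x_i,y_i$. Let $X=[x_{ai}]$ have columns $x_i$, let $Y$ have rows $y_i^*$, and let $K=\diag\{\rho_i\}$, $J=\diag\{\la_i\}$. Then
\[
 XKY=0,\qquad XKJY=F,
\]
and $X$ has rank $n$. After multiplying all $R_i$ on the left by one unitary matrix, we may assume that $XK^2X^*=\diag\{\tau_1^2,\dots,\tau_n^2\}$ with $\tau_a>0$. The $n\times2n$ matrix $Z$ with entries
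\[
 z_{ai}=\rho_ix_{ai}/\tau_a
\]
then satisfies $ZZ^*=I$ and $ZY=0$. Consider
\[
 M=\begin{bmatrix}Z\\XKJ\end{bmatrix},\qquad\mbox{for which}\qquad
 M\begin{bmatrix}Z^*&Y\end{bmatrix}=\begin{bmatrix}I&0\\ *&F\end{bmatrix}.
\]
In particular, $M$ is nonsingular. The Gram matrix of the columns of $[Z^*\;\,Y]$ is $I\oplus Y^*Y$, and the $n\times n$ matrix $Y^*Y$ has trace $2n$. By the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:FM}
 |\det F|^2=|\det M|^2\det(Y^*Y)\le2^n|\det M|^2 .
\end{equation}
Similarly, the numbers $\xi_a=\sum_j|x_{aj}|^2$ have sum $2n$, and so $\prod_a\xi_a\le2^n$.

Let $M_a$ consist of rows $a$ and $n+a$ of $M$. For $i<j$,
\[
 \det M_a[\{i,j\}]=\frac{\rho_i\rho_j\,x_{ai}x_{aj}}{\tau_a}\,(\la_j-\la_i)
 =z_{ai}\,x_{aj}\,\rho_j(\la_j-\la_i).
\]
The larger norm $\rho_i$ has been absorbed by an entry of $Z$. Since the rows of $Z$ are unit vectors, we obtain
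\begin{equation}\label{eq:key}
 |\det M_a[\{i,j\}]|=\omega_{ij}\,|z_{ai}x_{aj}|\quad(i<j),\qquad
 \sum_{i<j}|z_{ai}x_{aj}|^2\le\xi_a .
\end{equation}

Substitute (\ref{eq:key}) into (\ref{eq:lap}). In every term, the product of the factors $\omega_{ij}^2$ is at most $W(\rho)^2$. After using this bound, we drop the requirement that the pairs be disjoint, and get
\[
 |\det M|^2\le\ee^{2n}\,W(\rho)^2\prod_a\xi_a\le2^n\ee^{2n}\,W(\rho)^2 .
\]
Together with (\ref{eq:FM}), this proves (\ref{eq:m1}).

Next let $\eta>0$. Duality for the assignment problem \cite{Kuhn} with profits $\log(\omega_{ij}+\eta)$ provides positive numbers $b_i,c_i$ such that
\[
 \omega_{ij}+\eta\le b_ic_j\quad\mbox{for all }i,j,\qquad
 \prod_ib_ic_i=\max_\pi\prod_i(\omega_{i\,\pi(i)}+\eta).
\]
For $t_i=1/(b_ic_i)$, we have $\omega_{ij}^2t_it_j=\omega_{ij}\omega_{ji}t_it_j\le1$. Thus $q_a(t)\le\xi_a$ by (\ref{eq:key}), and (\ref{eq:fis}) gives $|\det M|^2\le2^n\prod_ib_ic_i$. Letting $\eta\to0$ and using (\ref{eq:FM}), we obtain (\ref{eq:m2}).

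Finally, let $n=2$. By the Cauchy--Binet formula, $\det F=\sum_{i<j}c_{ij}\la_i\la_j$, where the $c_{ij}$ depend only on the $R_i$ and $|c_{ij}|\le\rho_i\rho_j$. This polynomial is invariant under a common translation of the $\la_i$. Hence, for each index, the three coefficients involving it add up to zero. It follows that $c_{12}=c_{34}$, $c_{13}=c_{24}$ and $c_{14}=c_{23}=-c_{34}-c_{24}$, that is,
\[
 \det F=c_{34}(\la_1-\la_3)(\la_2-\la_4)+c_{24}(\la_1-\la_2)(\la_3-\la_4).
\]
Therefore, $|\det F|\le\omega_{13}\omega_{24}+\omega_{12}\omega_{34}\le2W(\rho)$.
\end{proof}

\begin{theorem}\label{thm:dec}
Every semisimple quadratic matrix polynomial $P(\la)$ with a nonsingular leading coefficient has a decoupling $D(\la)$ such that
\[
 k(D,\mu)\le2\ee\,k(P,\mu)\qquad\mbox{for every eigenvalue }\mu .
\]
Moreover, $\gamma(P\oplus P)\le2$, and if $n=2$, then $\gamma(P)\le\sqrt2$.
\end{theorem}

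\begin{proof}
Apply Theorem \ref{thm:match} to the matrices in (\ref{eq:res}). By (\ref{eq:mom}), they have sum zero and $\det F=1/\alpha$. Also, $W(\rho)\le W(\ka(P))$. The assertions on $P$ now follow from Lemma \ref{lem:cost}.

The polynomial $P\oplus P$ has size $2n$, and its leading coefficient has determinant $\alpha^2$. Its lists of eigenvalues and condition numbers consist of two copies of those of $P$. Match $i$ in the first copy with $\pi(i)$ in the second. By (\ref{eq:m2}), for some $\pi$ this matching has weight at least $4^{-n}|\alpha|^{-2}$, and Lemma \ref{lem:cost} gives $\gamma(P\oplus P)\le2$.
\end{proof}

Given the eigenvalues and their condition numbers, an optimal decoupling is found by computing a perfect matching of maximum weight \cite{Edm}. The next result shows that some loss is unavoidable.

\begin{proposition}\label{prop:low}
For every $n\ge2$ and $C<2^{1-1/n}$, there is an $n\times n$ quadratic $P(\la)$ with $2n$ simple eigenvalues such that $\gamma(P)>C$ and $\gamma(P\oplus P)>C$.
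\end{proposition}

\begin{proof}
For $0<t<1$, let $R_1=-e_1e_1^T$, $R_{2n}=t^{n-1}e_ne_n^T$, and
\[
 R_{2a}=R_{2a+1}^T=\tfrac12\,t^{a-1}(e_a+\sqrt t\,e_{a+1})(e_a-\sqrt t\,e_{a+1})^T,\qquad a=1,\dots,n-1.
\]
Since $R_{2a}+R_{2a+1}=t^{a-1}e_ae_a^T-t^ae_{a+1}e_{a+1}^T$, these matrices have sum zero. Their norms $\rho_i$ are nonincreasing, and $\rho_{2a}=t^{a-1}(1+t)/2$ for $a<n$.

First let $\la_i\in\{0,1\}$ be the parity of $\lfloor i/2\rfloor$. Then $F=\sum_i\la_iR_i=\diag\{\pm t^{a-1}\}$. In any perfect matching, the $a$-th largest of the numbers $\min\{\rho_i,\rho_j\}$ is at most $\rho_{2a}$. Hence
\[
 W(\rho)\le\rho_2\rho_4\cdots\rho_{2n}=\Big(\frac{1+t}2\Big)^{n-1}|\det F| .
\]
A matching of the doubled list with nonzero weight defines a $2$-regular multigraph on $\{1,\dots,2n\}$. This multigraph is bipartite, since each edge joins the values $0$ and $1$, and so it splits into two perfect matchings. The weight is therefore at most $W(\rho)^2$.

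Now fix a small $t$, and perturb the $\la_i$ slightly to make them distinct. The determinant of $F$ and all matching weights vary continuously. Lemma \ref{lem:real} provides $P(\la)$, and Lemma \ref{lem:cost} gives both inequalities.
\end{proof}

Thus the constants $2$ and $\sqrt2$ in Theorem \ref{thm:dec} are best possible. The best size-independent replacement for $2\ee$ lies in $[2,2\ee]$; we have not determined it.

As an illustration, we take the example of \cite[Section 5]{PP},
\[
 P(\la)=\begin{bmatrix}0.001(\la-1)(\la-2)&0.001\\0&(\la-3)(\la-4)\end{bmatrix}.
\]
Here $\la_i=i$, $\alpha=0.001$ and $\ka(P)\approx(1000,\,1000,\,1.1180,\,1.0138)$. The matchings $12|34$, $13|24$ and $14|23$ have weights about $1013.8$, $4.53$ and $3.40$, so $\gamma(P)\approx0.9932$. By Theorem \ref{thm:match}, every $2\times2$ quadratic with this determinant has a matching of weight at least $500$. If it has $\ka_3\le1.12$ and $\ka_4\le1.02$, this matching must be $12|34$, and then both $\ka_1$ and $\ka_2$ exceed $490$. So the two well-conditioned eigenvalues of the example force both of the others to be ill-conditioned.

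\section{The inverse problem for quadratic matrix polynomials}\label{sec:inv}

Fix a scalar polynomial $p(\la)$ as in (\ref{eq:p}) with $2n$ distinct zeros. We call a positive vector $\nu=(\nu_1,\dots,\nu_{2n})$ \emph{admissible} if
\begin{equation}\label{eq:adm}
 2\max_i\nu_i\le\sum_i\nu_i\qquad\mbox{and}\qquad
 |\alpha|\,\max_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}\min\{\nu_i,\nu_j\}\,|\la_i-\la_j|\ge1 .
\end{equation}
The first condition says that the $\nu_i$ are the side lengths of a possibly degenerate polygon.

\begin{theorem}\label{thm:inv}
Let $n\ge2$, and let $p(\la)$ have degree $2n$ and distinct zeros.
\begin{itemize}
\item[(i)] If $P(\la)$ is an $n\times n$ quadratic with $\det P(\la)=p(\la)$, then $2\ee\,\ka(P)$ is admissible.
\item[(ii)] If $\nu$ is admissible, then there is an $n\times n$ quadratic $P(\la)$ with $\det P(\la)=p(\la)$ and
\[
 \tfrac14\,\nu_i\le\ka(P,\la_i)\le5\,\nu_i,\qquad i=1,\dots,2n .
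\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The polygon inequality follows from $\sum_iR_i=0$, and the matching inequality is (\ref{eq:m1}).

\medskip
\noindent(ii) Choose a matching that attains the maximum in (\ref{eq:adm}). Label its pairs $\{a,a'\}$, $a=1,\dots,n$, so that $u_a=\nu_a$ and $v_a=\nu_{a'}$ satisfy $u_a\ge v_a$ and $u_1\ge\cdots\ge u_n$. Below, terms with index $n+1$ are omitted. By (\ref{eq:adm}), we can choose $0<d_a\le v_a$ with
\[
 |\alpha|\prod_ad_a|\la_a-\la_{a'}|=1 .
\]
Let
\[
 g=\sum_{b\ \rm even}u_be_b,\qquad s=\sum_{b\ \rm even}u_b,\qquad t=\min\{1,u_1/s\}.
\]
The polygon inequality gives
\begin{equation}\label{eq:poly}
 u_1\le v_1+2\sum_{a\ge2}u_a\le v_1+4s .
\end{equation}
The matrix
\[
 B=t\,e_1g^T+\sum_{b\ \rm even}(u_be_{b-1}+u_{b+1}e_{b+1})\,e_b^T
\]
has all its nonzero entries in odd rows and even columns. Define rank one matrices by
\[
\begin{array}{lll}
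 G_{a'}=-e_a(d_ae_a+v_ae_2)^T,\quad&G_a=-G_{a'}+e_ae_a^TB\quad&(a\mbox{ odd}),\\[1mm]
 G_{a'}=(d_ae_a+v_ae_1)\,e_a^T,&G_a=-G_{a'}-Be_ae_a^T&(a\mbox{ even}).
\end{array}
\]
Their sum is $B-B=0$. The matrix $\sum_i\la_iG_i$ has diagonal entries $\pm d_a(\la_a-\la_{a'})$, and its other nonzero entries lie in odd rows and even columns. It becomes triangular when the odd indices are listed first, so its determinant has modulus $1/|\alpha|$.

Let $H=I+\sum_{b\ \rm even}e_be_1^T$, which has determinant one. Multiplying a row vector by $H$ adds the sum of its even coordinates to its first coordinate. Set $R_i=\zeta G_iH$, where $|\zeta|=1$ is chosen so that $\det\sum_i\la_iR_i=1/\alpha$. Lemma \ref{lem:real} yields a quadratic with determinant $p(\la)$ and $\ka_i=\|R_i\|$. We estimate these norms using $d_a\le v_a\le u_a$, $u_{a+1}\le u_a$ and $t\le1$.

For even $a$,
\begin{align*}
 \|R_{a'}\|&=\sqrt2\,\|d_ae_a+v_ae_1\|\in[v_a,\,2v_a],\\
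 \|R_a\|&=\sqrt2\,\|(v_a+tu_a)e_1+u_ae_{a-1}+d_ae_a+u_{a+1}e_{a+1}\|\in[u_a,\,\sqrt{22}\,u_a].
\end{align*}
For odd $a$, we have $\|R_{a'}\|=\|v_ae_1+v_ae_2+d_ae_a\|\in[v_a,\sqrt5\,v_a]$, and if $a\ge3$,
\[
 \|R_a\|=\|(v_a+u_a+u_{a+1})e_1+v_ae_2+u_ae_{a-1}+d_ae_a+u_{a+1}e_{a+1}\|\in[u_a,\,\sqrt{15}\,u_a].
\]
Finally,
\[
 \|R_1\|=\|(d_1+v_1+u_2+ts)e_1+(v_1+u_2)e_2+tg\| .
\]
Since $t\|g\|\le ts=\min\{s,u_1\}$, the first coordinate is at most $4u_1$, and the remaining part has norm at most $3u_1$. Hence $\|R_1\|\le5u_1$. By (\ref{eq:poly}), we also have $\|R_1\|\ge v_1+\min\{s,u_1\}\ge u_1/4$.
\end{proof}

\section{Limits of the decoupling theorem}\label{sec:lim}

For $0<t<1$, consider the monic quadratic
\[
 Q_t(\la)=\begin{bmatrix}\la^2&t^{-1}\la(\la-1)\\ t&\la^2\end{bmatrix},\qquad
 \det Q_t(\la)=\la(\la^3-\la+1).
\]
Its eigenvalues are simple, independent of $t$ and different from $1$. By (\ref{eq:PP}), $\ka(Q_t,0)=t$. As $t\to0$, its adjugate is $O(1/t)$ on bounded sets, but it remains bounded when $\la-1=O(t)$.

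\begin{theorem}\label{thm:cubic}
For every $m\ge3$ and $n\ge2$, the cost $\gamma(P)$ is unbounded on the monic $n\times n$ matrix polynomials of degree $m$ with simple eigenvalues.
\end{theorem}

\begin{proof}
Let $\tilde Q_t=Q_t\oplus\diag\{h_3,\dots,h_n\}$ with fixed monic scalar quadratics $h_a$, and let $g$ be monic of degree $m-2$ with $g(1)=0$. Choose these polynomials so that $g\det\tilde Q_t$ has simple zeros. Define
\[
 P_t(\la)=\tilde Q_t(\la)\,\diag\{g(\la-t^n),\,g(\la-2t^n),\dots,g(\la-nt^n)\}.
\]
For small $t$, its eigenvalues are simple and bounded. The zeros of the diagonal factor stay away from the eigenvalues of $\tilde Q_t$. At an eigenvalue of $\tilde Q_t$, the residue of $P_t^{-1}$ is therefore a bounded matrix times the residue of $\tilde Q_t^{-1}$. At $\mu+at^n$, where $g(\mu)=0$, the residue is $e_ae_a^T\tilde Q_t(\mu+at^n)^{-1}/g'(\mu)$. Consequently, all entries of $\ka(P_t)$ are $O(1/t)$, while
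\[
 \ka(P_t,0)=O(t),\qquad \ka(P_t,1+at^n)=O(1)\quad(a=1,\dots,n).
\]

Consider a partition $S_1,\dots,S_n$ of the eigenvalues. If some set contains two of the $n$ eigenvalues $1+at^n$, then its factor $\omega_S(\ka(P_t))$ is $O(t^n)$, and the other $n-1$ factors are $O(1/t)$. Otherwise, each set contains exactly one of these eigenvalues. Then every factor is $O(1)$, and the factor of the set containing $0$ is $O(t)$. In both cases, the product is $O(t)$. Hence $W(\ka(P_t))=O(t)$, and $\gamma(P_t)\to\infty$ by Lemma \ref{lem:cost}.
\end{proof}

For quadratics, Theorem \ref{thm:dec} cannot be strengthened in any of the following three ways, whatever constant replaces $2\ee$.

\medskip
\noindent(i) \emph{Keeping the leading coefficient.} The monic decouplings of $Q_t$ form a finite set independent of $t$, whereas $\ka(Q_t,0)\to0$.

\medskip
\noindent(ii) \emph{Comparing pseudospectra at all levels.} Suppose that, for every $\eps$, the $\eps$-pseudospectrum of a decoupling $D=\diag\{c_1p_{S_1},c_2p_{S_2}\}$ of $Q_t$ lies in the $C\eps$-pseudospectrum of $Q_t$. This means that $\|D(\mu)^{-1}\|\le C\|Q_t(\mu)^{-1}\|$ off the spectrum. Let $p_{S_1}(0)=0$. Taking $\mu\to0$ gives $|c_1|^{-1}=O(Ct)$, and $\mu=1$ gives $|c_2|^{-1}=O(C)$. Since $c_1c_2=1$, the constant $C$ is at least of order $t^{-1/2}$.

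\medskip
\noindent(iii) \emph{Using the norms of each polynomial's own coefficients as weights.} With these weights, the eigenvalue $1$ of
\[
 \begin{bmatrix}(\la-1)^2&\la-1\\ t^3&(\la-1)^2\end{bmatrix}
\]
has a bounded condition number as $t\to0$, by (\ref{eq:PP}). Every decoupling has an entry $c(\la-1)(\la-1-t\zeta)$ with $\zeta^3=1$. Its weight $w_2$ is at least $|c|$, so its condition number at $1$ is at least $1/t$.

\section{Arbitrary degree and a fixed spectrum}\label{sec:high}

The counterexample in Theorem \ref{thm:cubic} uses eigenvalues that approach each other. For a fixed spectrum, the inverse problem has a simple answer in every degree. In this section, $n,m\ge2$, and $\nu_{(1)}\ge\cdots\ge\nu_{(N)}$ denotes the decreasing rearrangement of a vector $\nu$. Let $\mathcal P$ be the $N$-dimensional space of $\C^n$-valued polynomials of degree less than $m$, with the norm $\max_{|\la|\le1}\|f(\la)\|$.

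\begin{lemma}\label{lem:flag}
There is a constant $c_0=c_0(n,m)>0$ with the following property. If $\mathcal U_1,\dots,\mathcal U_n$ are subspaces of $\mathcal P$ with $\dim\mathcal U_r\ge(n-r)m+1$, then
\[
 |\det[f_1(\mu)\ \cdots\ f_n(\mu)]|\ge c_0
\]
for some $f_r\in\mathcal U_r$ of norm one and some $\mu$ with $|\mu|=2$.
\end{lemma}

\begin{proof}
We may assume that $\dim\mathcal U_r=(n-r)m+1$. A $j$-dimensional subspace of $\C(\la)^n$ projects injectively onto some $j$ coordinates, so its intersection with $\mathcal P$ has complex dimension at most $jm$. Hence we can choose successively $f_n\in\mathcal U_n,\dots,f_1\in\mathcal U_1$ that are linearly independent over $\C(\la)$. Thus, for each tuple of subspaces, the maximum of the displayed quantity is positive. This maximum is lower semicontinuous in the subspaces, because nearby subspaces contain nearby vectors of norm one. It therefore has a positive minimum on the compact product of Grassmannians.
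\end{proof}

\begin{theorem}\label{thm:order}
There is a constant $c=c(n,m)>0$ such that every $P(\la)$ with $N$ simple eigenvalues and spectrum of diameter $\Delta$ satisfies
\[
 |\det A_m|\;\Delta^{n(m-1)}\;\ka_{(m)}\ka_{(2m)}\cdots\ka_{(nm)}\ge c .
\]
\end{theorem}

\begin{proof}
The left-hand side is unchanged when $P(\la)$ is replaced by $P(\la_1+\Delta\la)$. So we may assume that $\Delta=1$, all $|\la_i|\le1$, and $\ka_1\ge\cdots\ge\ka_N$. For $f\in\mathcal P$, the rational function $P^{-1}f$ vanishes at infinity, and hence
\[
 P(\mu)^{-1}f(\mu)=\sum_i\frac{R_if(\la_i)}{\mu-\la_i}.
\]
Since the $R_i$ have rank one, the subspace
\[
 \mathcal U_r=\{f\in\mathcal P:\ R_if(\la_i)=0\mbox{ for all }i<rm\}
\]
has dimension at least $(n-r)m+1$. Take $f_r$ and $\mu$ from Lemma \ref{lem:flag}. Then $1\le|\mu-\la_i|\le3$, so $\|P(\mu)^{-1}f_r(\mu)\|\le N\ka_{rm}$ and $|\det P(\mu)|\le3^N|\alpha|$. Hadamard's inequality gives $c_0\le3^NN^n|\alpha|\prod_r\ka_{rm}$.
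\end{proof}

\begin{corollary}
If, in addition, $\delta$ is the least distance between two eigenvalues, then $\gamma(P)\le c^{-1/n}(\Delta/\delta)^{m-1}$.
\end{corollary}

\begin{proof}
Order the eigenvalues by decreasing $\ka_i$, and let $S_r=\{(r-1)m+1,\dots,rm\}$. Then $\omega_{S_r}(\ka(P))\ge\delta^{m-1}\ka_{(rm)}$. Apply Lemma \ref{lem:cost}.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $p(\la)$ in (\ref{eq:p}) have distinct zeros, and let $\mathcal N$ be the set of positive vectors $\nu$ with
\[
 \nu_{(1)}=\nu_{(m)}\qquad\mbox{and}\qquad|\alpha|\,\nu_{(m)}\nu_{(2m)}\cdots\nu_{(nm)}\ge1 .
\]
There is a constant $C$, depending only on $n$, $m$ and the zeros, with the following property. For each $n\times n$ matrix polynomial $P(\la)$ of degree $m$ and determinant $p(\la)$, there is a $\nu\in\mathcal N$ with
\[
 C^{-1}\nu_i\le\ka(P,\la_i)\le C\nu_i,\qquad i=1,\dots,N .
\]
Conversely, for each $\nu\in\mathcal N$, some such $P(\la)$ satisfies these inequalities.
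\end{theorem}

\begin{proof}
All implied constants depend only on $n$, $m$ and the zeros. Given $P(\la)$, order the eigenvalues by decreasing $\ka_i$. The polynomial $h(\la)=\prod_{j=2}^{m-1}(\la-\la_j)$ has degree $m-2$, so (\ref{eq:mom}) gives
\[
 h(\la_1)R_1=-\sum_{i\ge m}h(\la_i)R_i .
\]
Thus $\ka_1=O(\ka_m)$. By Theorem \ref{thm:order}, we may take $\nu_i=C'\min\{\ka_i,\ka_m\}$ with a sufficiently large constant $C'$.

Conversely, let $\nu\in\mathcal N$, and order the zeros by decreasing $\nu_i$. Set $S_a=\{(a-1)m+1,\dots,am\}$ and $p_a=p_{S_a}$. Since $n\ge2$, we can choose $d_1=\nu_m$ and $0<d_a\le\nu_{am}$ with $|\alpha|\prod_ad_a=1$. For $a\ge2$, let $g_a$ be the polynomial of degree less than $m$ with $g_a(\la_i)=\nu_i$ for $i\in S_a$. Define
\[
 P=\diag\Big\{\frac{p_a}{d_a}\Big\}-\sum_{a\ge2}\frac{g_a}{d_1d_a}\,e_1e_a^T,
 \qquad\mbox{so that}\qquad
 P^{-1}=\diag\Big\{\frac{d_a}{p_a}\Big\}+\sum_{a\ge2}\frac{g_a}{p_1p_a}\,e_1e_a^T .
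\]
For $i\in S_a$ with $a\ge2$, the residue at $\la_i$ has two nonzero entries,
\[
 \frac{d_a}{p_a'(\la_i)}=O(\nu_i)\qquad\mbox{and}\qquad\frac{\nu_i}{p_1(\la_i)p_a'(\la_i)} .
\]
For $i\in S_1$, we have $\nu_i=d_1=\nu_1$. The residue then has the entry $\nu_i/p_1'(\la_i)$, and its other entries are $O(\nu_1)$ by Lagrange interpolation. In both cases, its norm is comparable to $\nu_i$. Multiplying $P(\la)$ by a suitable scalar of modulus one makes its determinant equal to $p(\la)$.
\end{proof}

\end{document}
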